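# The Linearity of Consistent Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A voting rule is consistent if an alternative that wins in two separate districts also wins in their union. Together with anonymity and neutrality, this property characterizes scoring rules, which is the usual justification for learning an unknown rule as a scoring rule. We show that consistency alone forces linear structure, even when it holds only with high probability. If voters are independent and a rule rarely violates consistency on a bounded number of random districts, then on most districts it agrees with a rule that compares every two alternatives by adding up points. No symmetry is assumed, and the bounds do not depend on the number of voters, the ballot format, or the distribution. Every such rule is therefore learnable. Our main tool reduces the distance from halfspaces, under any product distribution, to a problem of constant size. It also shows that trades of bounded size approximately characterize weighted voting, and that halfspaces are testable with a constant number of queries under every product distribution.

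**keywords:** Computational social choice, Computational learning theory, Property testing

## 1 Introduction

Voting rules are described in two ways: by the principles they respect, and by the formulas that compute them. A learning algorithm needs a formula, whereas the designer of a rule is more likely to be sure of a principle.

In an election, each voter submits a *ballot* from a finite set $\Omega$. A *profile* is a finite multiset of ballots, and a *voting rule* $f$ maps every profile to one of $m$ alternatives. Ballots may be rankings, approval sets, grades, or anything else. They may also carry the voter's name, so the model does not presuppose anonymity.

**Consistency.** Write $P+Q$ for the union of two profiles. A rule is *consistent* if $f(P)=f(Q)=a$ implies $f(P+Q)=a$. Smith [21] and Young [26] showed that, up to the treatment of ties, the consistent rules on rankings that treat all voters alike (anonymity) and all alternatives alike (neutrality) are the scoring rules.

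**Pairwise Scoring Rules.** Fix $n$ voters. For each voter $i$ and all alternatives $a\ne b$, let $w^i_{ab}:\Omega\to\mathbb R$ satisfy $w^i_{ab}=-w^i_{ba}$. The associated *pairwise scoring rule* elects $a$ on the ballots $x_1,\dots,x_n$ if
$$\sum_{i=1}^n w^i_{ab}(x_i)>0\qquad\text{for all } b\neq a .$$
At most one alternative qualifies. If none does, we count the profile as an error. Three examples are:

- *Scoring rules*: $w^i_{ab}$ is the difference between the points given to $a$ and to $b$.
- *Weighted majority*: $m=2$, and $w^i_{ab}$ is plus or minus the weight of voter $i$.
- *The Condorcet winner*: $w^i_{ab}=\pm1$, according to the voter's preference between $a$ and $b$.

**Motivation and Setting.** Procaccia, Zohar, Peleg and Rosenschein [20] proposed to obtain a concise voting rule by learning from a designer who names the winners of sample elections. They proved that scoring rules are efficiently learnable, and that most rules are far from every scoring rule. To explain why a designer's rule should be among the few good ones, they appealed to Young's theorem.

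That appeal asks a great deal. The designer must obey three axioms without exception, on electorates of every size. It does not cover a designer who favors the status quo, gives some voters more say, or occasionally errs. We ask whether consistency alone, obeyed most of the time, already yields a concise rule.

Let $D=\mu_1\times\dots\times\mu_n$ be any product distribution on $\Omega^n$. A *district* is a sample from $D$. We call $f$ *$(K,\epsilon)$-consistent under $D$* if, for independent districts $P_1,P_2,\dots$ and every $1\le j<K$,
$$\Pr\big[f(P_1+\dots+P_j)=f(P_{j+1})\neq f(P_1+\dots+P_{j+1})\big]\le\epsilon .$$

**Our results.** The answer to our question is positive.

**Theorem 4.1.** *For all $m$ and $\delta>0$ there are $K$ and $\epsilon>0$ such that the following holds for all $\Omega$, $n$ and $D=\mu_1\times\dots\times\mu_n$. Every rule with $m$ alternatives that is $(K,\epsilon)$-consistent under $D$ agrees with some pairwise scoring rule with probability at least $1-\delta$ under $D$. If $\mu_1=\dots=\mu_n$, the weights can be taken independent of $i$.*

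Consequently, such rules can be learned in time polynomial in $n$ and $|\Omega|$, for fixed $m$ and accuracy (Corollary 4.6).

Theorem 4.1 rests on a statement about a fixed electorate. Either two sets $A,B$ of districts are nearly separated by a weighted vote, or a bounded number of districts in $A$ can exchange voters so that all of them land in $B$, and this happens with probability bounded away from zero (Theorem 4.2).

Both results derive from a reduction of dimension (Theorem 3.1). The error of the best weighted vote can be estimated from a constant number of districts, cut into a constant number of blocs and recombined.

We also show that the shape of Theorem 4.1 is forced. Pairwise scores cannot be replaced by ordinary scores, $\epsilon$ must be exponentially small in $m$, and the theorem fails for correlated voters.

**Related Work.** Myerson [16] extended the Smith–Young theorem to abstract ballots. Pivato [19] removed neutrality: his *balance rules* are essentially pairwise scoring rules with weights in an ordered group. These theorems require exact consistency on all electorates, and Theorem 4.1 is a statistical counterpart of Pivato's. Anonymous pairwise scoring rules are also instances of the generalized scoring rules of Xia and Conitzer [25].

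Quantitative versions of impossibility theorems are well developed [8, 10, 13, 15]. Other work estimates how often specific rules satisfy axioms [9, 24].

Elgot [5] and Taylor and Zwicker [22] proved that a yes–no rule is weighted exactly when no trade turns winning coalitions into losing ones. No bound on the size of the trades suffices for this exact statement [23]. Theorem 4.2 shows that a bound does suffice once a small error is allowed.

Matulef et al. [11] test halfspaces with $\mathrm{poly}(1/\delta)$ queries, under the uniform distribution on the cube and under the Gaussian distribution. De, Mossel and Neeman [4] give tolerant tests in the Gaussian case. Under arbitrary distributions, nearly linearly many queries are necessary [3]. We know of no earlier dimension-free test for arbitrary product distributions.

Several ingredients of our proofs are borrowed. Random blocs were used to study halfspaces by Peres [18] and by Blais, O'Donnell and Wimmer [2]. We replace summands one at a time by Lindeberg's method, as in [14], and separate small contributions from rare jumps as in classical limit theory. Lemma 3.4 is in the spirit of sampling theorems for dense constraint problems [1]. The copying argument in Section 4.1 goes back to Erdős [6].

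**Structure of the Paper.** Section 2 collects tools. Section 3 proves the reduction of dimension, and Section 4 applies it to consistent rules. Section 5 gives the limiting examples, and Section 6 discusses the results.

## 2 Preliminaries

All probability spaces are finite, and points of probability zero are discarded. Constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the $L^2$ norm.

Let $X=X_1\times\dots\times X_n$ carry a product distribution. We call its coordinates voters. A function $T(x)=\theta+\sum_i w_i(x_i)$ is *additive*, and $\{T>0\}$ is a *halfspace*. By lowering $\theta$ slightly, we can keep the halfspace and ensure that $T$ never vanishes.

**Definition 2.1.** For disjoint $A,B\subseteq X$, let
$$\mathrm{err}(T)=\Pr[x\in A,\ T\le0]+\Pr[x\in B,\ T>0],$$
and let $\mathrm{dist}(A,B)$ be the least error of an additive function.

A partition $\Pi$ of the voters into *blocs* presents $X$ as a product with one coordinate per bloc. Let $\mathrm{dist}_\Pi(A,B)$ be the distance in this coarser product. Each bloc may now contribute an arbitrary function of its ballots, so $\mathrm{dist}_\Pi\le\mathrm{dist}$.

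Every $F:X\to\mathbb R$ has an orthogonal *Hoeffding decomposition* $F=\sum_{S\subseteq[n]}F_S$, with $\mathbb E[F\mid x_I]=\sum_{S\subseteq I}F_S$ for all $I$ [17, Chapter 8]. In particular, $\sum_i\mathrm{Var}\,\mathbb E[F\mid x_i]\le\mathrm{Var}\,F$.

**Lemma 2.2.** [2, 18] *For every halfspace, $\sum_i\Pr[\text{resampling }x_i\text{ changes membership}]\le\sqrt n$.*

*Proof.* Draw two candidate values for each coordinate, and choose between them by fair coins. Given the candidates, membership is increasing or decreasing in each coin. Such a Boolean function has total influence at most $\sqrt n$. □

We measure the size of a real random variable by $v(Y)=\mathbb E\min(Y^2,1)$.

**Theorem 2.3.** [7] *Let $Y_1,\dots,Y_k$ be independent, and let $Y_j'$ be an independent copy of $Y_j$. Then $\sum_jY_j$ lies in any given interval of length $2$ with probability $O\big((\sum_jv(Y_j-Y_j'))^{-1/2}\big)$.*

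**Lemma 2.4.** *For every $\delta>0$ there is $M(\delta)$ such that every halfspace can be written as $\{T>0\}$, with $T=\theta+\sum_jw_j(x_j)$, where*
$$\sum_jv(w_j)\le M(\delta)\qquad\text{and}\qquad\Pr[|T|\le1]\le\delta .$$
*Identical summands of identically distributed coordinates remain identical.*

*Proof.* Start with a $T$ that never vanishes, and move constants into $\theta$ so that each $w_j$ has median zero. Then $\Pr[|w_j-w_j'|\ge s]\ge\frac12\Pr[|w_j|\ge s]$ for all $s>0$. Hence $v(cw_j-cw_j')\ge v(cw_j)/2$ for all $c>0$.

The sum $\sum_jv(cw_j)$ grows continuously from $0$ with $c$. If it reaches $M=C/\delta^2$, for a large constant $C$, use $cT$ at that point and apply Theorem 2.3. Otherwise, take $c$ so large that $|cT|>1$ everywhere. □

Fix a smooth $\rho:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\mathrm{loss}(T)=\mathbb E[1_A\,\rho(T)+1_B\,\rho(-T)]$. Then
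$$\mathrm{err}(T)\le\mathrm{loss}(T)\le\mathrm{err}(T)+\Pr[|T|\le1].\tag{1}$$
Let $\mathcal L$ be the class of functions $L:\mathbb R\to\mathbb R$ with $|L|,|L'|,|L''|,|L'''|\le1$. It is closed under shifts and averages, and contains fixed positive multiples of $\rho(s)$ and $\rho(-s)$.

## 3 Reduction to a Bounded Number of Blocs

Assign each voter independently to one of $k$ blocs, uniformly at random, and draw independent points $x^1,\dots,x^V$ from $X$. With each $p\in[V]^k$ associate the point whose $j$'th bloc is copied from $x^{p(j)}$. This defines a random *grid*. Let $\hat A,\hat B\subseteq[V]^k$ be the sets of indices whose points lie in $A$ and $B$, and give $[V]^k$ the uniform distribution. This section is devoted to the following theorem.

**Theorem 3.1.** *For every $\delta>0$ there are $k$ and $V$ such that, for every product space $X$ and all disjoint $A,B\subseteq X$,*
$$\mathbb E\,\big|\mathrm{dist}(\hat A,\hat B)-\mathrm{dist}(A,B)\big|\le\delta .$$

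The main task is to show that random blocs gain almost nothing by combining their ballots nonlinearly. We treat one bloc first, then all blocs together, and finally the sampling.

### 3.1 Linearizing One Bloc

A function of small size need not be close to an additive function. However, a *random* additive function can imitate both its distribution and its dependence on each single voter.

**Lemma 3.2.** *For every $\kappa\in(0,1)$ there is $v_0>0$ with the following property. Let $\phi(z_1,\dots,z_t)$ be a real function on a product space, with $v=v(\phi)\le v_0$. Then there is a random additive function*
$$\phi'(z)=N+\sum_i\xi_i(z_i),$$
*whose coefficients $N,\xi_i(\sigma)$ are independent of each other and of $z$, such that $v(\phi')=O(v)$ and, for every $L\in\mathcal L$, the function $\Delta(z)=L(\phi(z))-\mathbb E[L(\phi'(z))\mid z]$ satisfies*
$$|\mathbb E\Delta|\le\kappa v,\qquad\sum_i\mathrm{Var}\,\mathbb E[\Delta\mid z_i]\le\kappa v,\qquad\|\Delta\|^2=O(v).$$
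*If the $z_i$ are identically distributed and $\phi$ is symmetric, then the law of $\xi_i(\sigma)$ does not depend on $i$, and $\mathbb E\min(|\xi_i(z_i)|,1)=O(t^{-1/2})$.*

*Proof.* Let $\gamma>0$ be small in terms of $\kappa$, and put $v_0=\gamma^6$. Write $b=\min(\phi^2,1)$ and $\bar\phi=\phi\cdot1[|\phi|\le1]$.

Call a value $\sigma$ of $z_i$ *special* if $\mathbb E[b\mid z_i=\sigma]>\gamma$, and *ordinary* otherwise. Let $s(z)$ count the special coordinates of $z$, and let $\lambda=\mathbb Es$. Since $\sum_i\mathrm{Var}\,\mathbb E[b\mid z_i]\le\mathbb Eb^2\le v$, we have
$$\lambda\le4v/\gamma^2\le4\gamma\sqrt v.\tag{2}$$

Let $J$ be the orthogonal projection onto the functions $\sum_ig_i(z_i)$ in which each $g_i$ has mean zero and vanishes on special values. The $i$'th summand of $Jh$, at an ordinary $\sigma$, equals
$$\mathbb E[h\mid z_i=\sigma]-\mathbb E[h\mid z_i\text{ is ordinary}].$$
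Suppose that $|h|\le2\sqrt b$. Then these summands are bounded by $4\sqrt\gamma$, and $\|Jh\|^2\le4v$. By independence, $\mathbb E(Jh)^4\le64\gamma v+48v^2=O(\gamma v)$. Hölder's inequality gives
$$\mathbb E\big[b\,|Jh|\big]=O(\gamma^{1/4}v),\qquad\mathbb E|Jh|^3=O(\gamma^{1/2}v).\tag{3}$$

*Construction.* Put $\ell=J\bar\phi=\sum_iw_i(z_i)$, so that $\|\ell\|^2\le v$.

- For ordinary $\sigma$, let $\xi_i(\sigma)=w_i(\sigma)$.
- For special $\sigma$, let $\xi_i(\sigma)$ have the law of $\phi$ given $z_i=\sigma$.
- Let $N$ have the law of $(\phi-\ell)\,1[s=0]$.

In the symmetric case $\|w_i\|^2\le v/t$, and $z_i$ is special with probability $\lambda/t$. This proves the last sentence of the lemma.

Let $\phi'_{-i}=\phi'-\xi_i(z_i)$, which is independent of $z_i$ and $\xi_i$. We have $\mathbb E\min(|N|,1)\le2\sqrt v$, and hence
$$\mathbb E\min(|\phi'_{-i}|,1)\le3\sqrt v+\lambda=O(\sqrt v).\tag{4}$$
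By the choice of $\xi_i(\sigma)$, it follows that
$$\mathbb E[\Delta\mid z_i=\sigma]=O(\sqrt v)\qquad\text{for special }\sigma.\tag{5}$$

*The mean of $\Delta$.* Note that $|s-1[s\ge1]|\le s(s-1)$ and $\mathbb E[s(s-1)]\le\lambda^2$. Thus (2) and (5) give
$$\mathbb E\big[\Delta\,1[s\ge1]\big]=O(\lambda\sqrt v+\lambda^2)=O(\gamma v).$$

When $s=0$ we have $\phi'=N+\ell$. Put $r=\phi-\ell$ and $\Gamma(y,u)=L(y+u)-L(y)-L(u)+L(0)$. Then
$$\mathbb E\big[\Delta\,1[s=0]\big]=\mathbb E\big[1[s=0]\,(L(r)-L(N))\big]+\mathbb E\big[1[s=0]\,(\Gamma(r,\ell)-\Gamma(N,\ell))\big].$$
By the choice of $N$, the first term equals $\Pr[s\ge1]\,(\mathbb EL(N)-L(0))=O(\lambda\sqrt v)$. In the second term we may drop the indicator at a cost of $O(\lambda\sqrt v)$, because $|\Gamma(y,u)|\le2|u|$ and $\mathbb E[s|\ell|]\le\lambda\sqrt v$.

Taylor's theorem gives $\Gamma(y,u)=u(L'(y)-L'(0))+O(u^2\min(|y|,1))$. As $\ell$ has mean zero and is independent of $N$, we get $\mathbb E\Gamma(N,\ell)=O(v^{3/2})$. Moreover,
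$$\Gamma(r,\ell)=L''(0)(\bar\phi-\ell)\ell+O(b|\ell|+|\ell|^3).\tag{6}$$
Indeed, if $|\phi|\le1$, this follows from $\Gamma(y,u)=L''(0)yu+O(|yu|(|y|+|u|))$ and $|r|\le\sqrt b+|\ell|$. If $|\phi|>1$, then $b=1$ and $\bar\phi=0$, and it follows from $|\Gamma(r,\ell)|\le2|\ell|$.

The first term of (6) has mean zero, since $\ell$ is an orthogonal projection of $\bar\phi$. Using (3) for the remainder, we conclude that $|\mathbb E\Delta|=O(\gamma^{1/4}v)$.

*The effect of single voters.* Write $L(\phi)=L(0)+L'(0)\bar\phi+h$, where $|h|\le2b$. By (3),
$$\|J(L(\phi))-L'(0)\ell\|^2=\|Jh\|^2=\mathbb E[h\,Jh]=O(\gamma^{1/4}v).$$
For ordinary $\sigma$, (4) gives
$$\mathbb E[L(\phi')\mid z_i=\sigma]=\mathbb EL(\phi'_{-i})+w_i(\sigma)\big(L'(0)+O(\sqrt\gamma)\big).$$
Hence $\|J(\mathbb E[L(\phi')\mid z])-L'(0)\ell\|^2=O(\gamma v)$, and so $\|J\Delta\|^2=O(\gamma^{1/4}v)$.

Let $c_i=\mathbb E[\Delta\mid z_i\text{ is ordinary}]$. This is $O(\sqrt v)$, by (5) and the bound on $\mathbb E\Delta$. Separating ordinary from special values,
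$$\sum_i\mathrm{Var}\,\mathbb E[\Delta\mid z_i]\le\sum_i\big\|\mathbb E[\Delta\mid z_i]-c_i\big\|^2=\|J\Delta\|^2+O(\lambda v)=O(\gamma^{1/4}v).$$
For small $\gamma$, we have proved the first two bounds on $\Delta$.

*Size.* Apply the bound on $\mathbb E\Delta$ to a fixed multiple of $y^2/(1+y^2)$. This gives $v(\phi')=O(v)$. Since $|L(y)-L(0)|\le2\min(|y|,1)$ for all $L\in\mathcal L$, we also get $\|\Delta\|^2=O(v)$. □

### 3.2 Linearizing All Blocs

Given $A$ and $B$, put $\omega(S)=\|(1_A)_S\|^2+\|(1_B)_S\|^2$, so that $\sum_S\omega(S)\le1$. Fix an integer $d\ge1$, and define
$$\mathrm{Inf}_i=\sum_{S\ni i,\ |S|\le d}\omega(S).$$
Then $\sum_i\mathrm{Inf}_i\le d$. Call $S$ *crowded* for a partition $\Pi$ if it meets fewer than $\min(|S|,d+1)$ blocs. Let
$$\beta(\Pi)=\sum_{S\text{ crowded}}\omega(S)+\sum_{i\ne i'\text{ in the same bloc}}\mathrm{Inf}_i\,\mathrm{Inf}_{i'},$$
where the second sum is over ordered pairs. If $\Pi$ is random, and any two voters share a bloc with probability at most $1/k$, a union bound gives
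$$\mathbb E\beta(\Pi)\le\frac1k\left(\binom{d+1}2+d^2\right)\le\frac{2d^2}k.\tag{7}$$

**Lemma 3.3.** *For all $M,\delta>0$ there are $d$ and $v_0,\beta_0>0$ with the following property. Suppose that $\beta(\Pi)\le\beta_0$. Let $T=\theta+\sum_j\phi_j$, where $\phi_j$ is a function of the $j$'th bloc and $\sum_jv(\phi_j)\le M$. Then there are independent random additive functions $\phi_j'$ of the voters in the respective blocs such that $T'=\theta+\sum_j\phi_j'$ satisfies*
$$\mathbb E\,\mathrm{loss}(T')\le\mathrm{loss}(T)+\delta .$$
*Whenever $v(\phi_j)\le v_0$, the function $\phi_j'$ is the one given by Lemma 3.2.*

*Proof.* We will choose $d$, then $\kappa$ (which determines $v_0$ through Lemma 3.2), and then $\beta_0$. Write $v_j=v(\phi_j)$ and $\beta=\beta(\Pi)$.

Call bloc $j$ *light* if $v_j\le v_0$, and *heavy* otherwise. Empty blocs can be absorbed in $\theta$. In a heavy bloc, let $i(j)$ be a voter with the largest $\mathrm{Inf}_i$. Obtain $\phi_j'$ from $\phi_j$ by substituting independent random ballots for all voters other than $i(j)$. For both kinds of bloc, $v(\phi_j')=O(v_j)$.

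It suffices to make $|\mathbb E[F\,L(T)]-\mathbb E[F\,L(T')]|$ small for $F\in\{1_A,1_B\}$ and $L\in\mathcal L$. Let $G=\sum_{|S|\le d}F_S$.

We first replace $F$ by $G$. For $H=L(T)$, and with $\mathrm{Var}_j$ denoting variance over bloc $j$,
$$\sum_S\#\{\text{blocs met by }S\}\,\|H_S\|^2=\sum_j\mathbb E\,\mathrm{Var}_jH\le\sum_j\|L(T)-L(T-\phi_j)\|^2\le4M .$$
A set with more than $d$ elements is either crowded or meets more than $d$ blocs. Therefore
$$|\mathbb E[(F-G)L(T)]|\le\sqrt\beta+O(\sqrt{M/d}).\tag{8}$$
The same bound holds for $T'$, by conditioning on its coefficients and using Jensen's inequality.

Next, replace the $\phi_j$ by the $\phi_j'$ one at a time. The $j$'th replacement changes $\mathbb E[G\,L(\cdot)]$ by $|\mathbb E[G\Delta_j]|$, where
$$\Delta_j(x)=\mathbb E\big[L(R+\phi_j)-L(R+\phi'_j)\mid x\big]$$
and $R$ is the sum of the other terms. Once the ballots outside bloc $j$ are fixed, the function $y\mapsto\mathbb EL(R+y)$ belongs to $\mathcal L$.

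Suppose bloc $j$ is light. Split $G=G_j^0+G_j^1+G_j^2$, according to whether $S$ contains no voter, one voter, or several voters of the bloc. The three bounds of Lemma 3.2 give
$$|\mathbb E[G\Delta_j]|\le\kappa v_j+\|G^1_j\|\sqrt{\kappa v_j}+\|G^2_j\|\,O(\sqrt{v_j}).$$
We have $\sum_j\|G^1_j\|^2\le d$ and $\sum_j\|G_j^2\|^2\le d\beta$. By Cauchy–Schwarz, the light blocs contribute at most
$$\kappa M+\sqrt{d\kappa M}+O(\sqrt{d\beta M}).\tag{9}$$

Suppose bloc $j$ is heavy. Then $|\Delta_j|\le2$, and $\Delta_j$ has mean zero given $x_{i(j)}$ and the ballots outside the bloc. Hence $|\mathbb E[G\Delta_j]|\le2\sqrt{I_j}$, where $I_j$ is the sum of $\mathrm{Inf}_i$ over the voters $i\neq i(j)$ of the bloc. The choice of $i(j)$ gives $I_j^2\le\beta$. There are at most $M/v_0$ heavy blocs, so they contribute at most
$$2\beta^{1/4}M/v_0.\tag{10}$$

Taking $d$ large, then $\kappa$ small, and then $\beta_0$ small makes (8), (9) and (10) as small as we wish. □

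### 3.3 Sampling the Blocs

**Lemma 3.4.** *In a product space with $k$ coordinates, replace each coordinate by the uniform distribution on $V$ independent samples from it. The expected absolute change in $\mathrm{dist}(A,B)$ is $O(kV^{-1/4})$.*

*Proof.* It suffices to replace one coordinate, $z$. Let $y$ denote the others, and put $F_z(y)=1_A(z,y)-1_B(z,y)$. Optimizing the weight of each value of $z$ separately gives
$$\mathrm{dist}(A,B)=\mathbb E_z\Pr_y[(z,y)\in A]-\max_U\ \mathbb E_z\max_{s\in\mathbb R}\big\langle F_z,1[U>s]\big\rangle,$$
where $U$ ranges over the additive functions of $y$. Sampling changes the first term by $O(V^{-1/2})$ in expectation.

For a given $U$, the sets $\{U>s\}$ are nested. So, for any integer $q\ge1$, there are $q+1$ of them such that every other one differs from one of these in measure at most $1/q$. The inner maximum is therefore within $1/q$ of a function in the class
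$$\Big\{z\mapsto\max_{0\le r\le q}\langle F_z,c_r\rangle\ :\ \|c_0\|,\dots,\|c_q\|\le1\Big\}.$$

We use three standard facts about Rademacher complexity on $V$ samples [12]. Linear functionals of norm at most one, evaluated on vectors of norm at most one, have complexity at most $V^{-1/2}$. A pointwise maximum of classes has complexity at most the sum of their complexities. For a class containing zero, the expected largest difference between sample mean and true mean is at most four times the complexity.

The expected change is thus $O(1/q+q/\sqrt V)$. Take $q=\lceil V^{1/4}\rceil$. □

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $M(\delta/4)$ and $\delta/4$. By (7), we can choose $k$ so that $\Pr[\beta(\Pi)>\beta_0]\le\delta/4$.

Suppose that $\beta(\Pi)\le\beta_0$. By Lemma 2.4 and (1), an optimal halfspace of the coarser product has a representation $T$ with $\sum_jv(\phi_j)\le M(\delta/4)$ and $\mathrm{loss}(T)\le\mathrm{dist}_\Pi+\delta/4$. Some realization of $T'$ then shows that $\mathrm{dist}\le\mathrm{dist}_\Pi+\delta/2$.

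Hence $\mathbb E|\mathrm{dist}-\mathrm{dist}_\Pi|\le3\delta/4$. Given $\Pi$, the grid samples each bloc independently $V$ times. Lemma 3.4 completes the proof for large $V$. □

## 4 Linearity of Consistent Rules

We now turn to the main result.

**Theorem 4.1.** *For all $m$ and $\delta>0$ there are $K$ and $\epsilon>0$ such that the following holds for all $\Omega$, $n$ and $D=\mu_1\times\dots\times\mu_n$. Every rule with $m$ alternatives that is $(K,\epsilon)$-consistent under $D$ agrees with some pairwise scoring rule with probability at least $1-\delta$ under $D$. If $\mu_1=\dots=\mu_n$, the weights can be taken independent of $i$.*

We first extract violations of consistency from a failure of separation. We then show how to give all voters the same weight function.

### 4.1 Trades

A *$K$-trade* is a list $\tau_1,\dots,\tau_n$ of permutations of $[K]$. It transforms districts $P_1,\dots,P_K$ into districts $Q_1,\dots,Q_K$, where the $i$'th ballot of $Q_r$ is the $i$'th ballot of $P_{\tau_i(r)}$. The union of the districts is unchanged. If the $P_r$ are independent samples from a product distribution, then so are the $Q_r$.

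**Theorem 4.2.** *For every $\delta>0$ there are $K_0$ and $\epsilon_0>0$ such that, in every product space, if $\mathrm{dist}(A,B)>\delta$ then some $K$-trade with $K\le K_0$ satisfies*
$$\Pr[P_1,\dots,P_K\in A\ \text{ and }\ Q_1,\dots,Q_K\in B]\ge\epsilon_0 .$$

In particular, a yes–no rule for which no trade among at most $K_0$ winning coalitions makes all of them lose is $\delta$-close to a rule given by real weights and a quota. This holds for any number of voters and any product distribution.

*Proof.* Take $k,V$ from Theorem 3.1 for $\delta/2$. For some fixed partition, $\mathrm{dist}(\hat A,\hat B)>0$ with probability at least $\delta/2$. Hence one particular pair $(A_0,B_0)$ of subsets of $[V]^k$, separated by no halfspace, occurs as $(\hat A,\hat B)$ with probability at least $\pi=3^{-V^k}\delta/2$.

Encode $p\in[V]^k$ as the vector in $\{0,1\}^{kV}$ with ones at the positions $(j,p(j))$. The convex hulls of $A_0$ and $B_0$ intersect, since otherwise a hyperplane would separate them. The coefficients witnessing this may be taken rational. Clearing denominators gives $p_1,\dots,p_K\in A_0$ and $q_1,\dots,q_K\in B_0$ with equal sums. Equivalently, for each bloc $j$ there is a permutation $\tau_j$ with $q_r(j)=p_{\tau_j(r)}(j)$ for all $r$. There are finitely many pairs $(A_0,B_0)$, so $K$ is bounded by some $K_0(k,V)$.

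The grid is determined by $kV$ independent variables $Z_{j,u}$, where $Z_{j,u}$ is the $u$'th sample of bloc $j$. Replace each of them by $K$ independent copies. Let $E$ be the event that every way of selecting one copy of each variable produces $(A_0,B_0)$. Jensen's inequality, applied to one variable at a time, gives $\Pr[E]\ge\pi^{K^{kV}}$.

Let the $j$'th bloc of $P_r$ be the $r$'th copy of $Z_{j,p_r(j)}$. These districts are independent and have the right distribution. Apply the trade that uses $\tau_j$ for every voter of bloc $j$. Then the $j$'th bloc of $Q_r$ is a copy of $Z_{j,q_r(j)}$. On $E$, all the $P_r$ lie in $A$ and all the $Q_r$ lie in $B$. □

### 4.2 Identically Distributed Voters

In this subsection $D=\mu^n$, and $A$ and $B$ are invariant under permutations of the voters.

**Proposition 4.3.** *For every $\delta>0$ there is $\eta>0$, independent of $n$, $\Omega$ and $\mu$, such that if $\mathrm{dist}(A,B)\le\eta$ then some function $\sum_iw(x_i)$ has error at most $\delta$.*

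We will repeatedly use the following observation: the error of a sum of functions is at most the sum of their errors. This allows us to average over a bounded number of permutations. It does not allow us to average over all of them, because rare but enormous weights could dominate the result.

We therefore pass through an intermediate object. A *marked sum* is $S=\theta+\sum_i\xi_i$, where the pairs $(x_i,\xi_i)$ are independent and identically distributed. Its error includes the randomness of the *marks* $\xi_i$.

**Lemma 4.4.** *For every $\eta_1>0$ there are $\eta>0$ and $n_0$ such that, if $n\ge n_0$ and $\mathrm{dist}(A,B)\le\eta$, then some marked sum has error at most $\eta_1$.*

*Proof.* Apply Lemma 3.3 with $M=M(\eta_1/4)$ and $\eta_1/4$. Fix $k\ge\max(M/v_0,\,2d^2/\beta_0)$, and write $n=kt+r$ with $0\le r<k$.

By Lemma 2.2, there are $r$ voters whose resampling changes an optimal halfspace with probability at most $k/\sqrt n$. Fixing their ballots suitably gives an additive function that ignores them and has error at most $\eta+k/\sqrt n$. Make each of them a singleton bloc, and divide the other voters into $k$ blocs of size $t$. By symmetry, a random permutation of the voters does not change $\beta$ for this partition. So (7) gives $\beta\le\beta_0$.

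For each of the $k$ blocs in turn, choose its contribution optimally for each value of its ballots, keeping the other contributions fixed. This does not increase the error. Since $A$ and $B$ are symmetric, we can make the same choice for all rearrangements of these ballots. Now add up the $k$ cyclic shifts of the blocs. The result applies one symmetric function $\phi$ to each of the $k$ blocs. Its error is at most $k(\eta+k/\sqrt n)$, which is at most $\eta_1/4$ for suitable $\eta$ and $n_0$.

Normalize by Lemma 2.4. Then $v(\phi)\le M/k\le v_0$. Lemma 3.3 gives $T'$ with expected loss at most $3\eta_1/4$. By the last sentence of Lemma 3.2, $T'$ consists of identically distributed marks for $kt$ voters, plus an independent random constant. Giving marks to the remaining $r$ voters changes the loss by $O(k/\sqrt t)$, which is at most $\eta_1/4$ for large $n_0$. Finally, fix the best value of the constant. □

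**Lemma 4.5.** *For every $\delta>0$ there is $\eta_1>0$ such that, if some marked sum has error at most $\eta_1$, then some function $\sum_iw(x_i)$ has error at most $15\delta$.*

*Proof.* Normalize $S$ by Lemma 2.4, applied to the pairs $(x_i,\xi_i)$. Put $q(\sigma)=\mathbb E[\min(\xi_i^2,1)\mid x_i=\sigma]$ and $R=M(\delta)/\delta$. Call $x$ *typical* if $\sum_iq(x_i)\le R$. This fails with probability at most $\delta$.

Call a ballot $\sigma$ *strong* if $\Pr[|\xi_i|>1\mid x_i=\sigma]>1/2$, and *weak* otherwise. A typical $x$ has at most $r=\lceil2R\rceil$ strong ballots.

We modify $S$ in three steps. Let $A^*$ be the event that $x$ is typical and lies in $A$. We bound the errors on $A^*$; the argument for $B$ is the same with signs reversed.

*Clipping.* Obtain $\hat S$ by clipping the marks of weak ballots to $[-2,2]$. For comparison, obtain $S^\dagger$ from $S$ by redrawing each weak mark that exceeds $1$, conditioned on being at most $1$.

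Given $x$, the sum $S^\dagger$ has the law of $S$ conditioned on no weak mark exceeding $1$. For typical $x$ this event has probability at least $4^{-R}$, since $1-p\ge4^{-p}$ for $0\le p\le1/2$. Hence $\Pr[A^*,\,S^\dagger\le0]\le\eta_2$, where $\eta_2=4^R\eta_1$.

We always have $\hat S\ge S^\dagger$. If some weak mark exceeds $2$, then $\hat S\ge S^\dagger+1$. Otherwise $\hat S\ge S$. Therefore
$$\Pr[A^*,\,\hat S\le0]\le\eta_2,\qquad\Pr[A^*,\,\hat S\le1]\le\eta_2+\eta_1+\delta .$$

*Strong ballots.* For each strong $\sigma$, draw independent marks $y_{\sigma,u}$, $u\in\mathbb Z_r$, from the law of $\xi_i$ given $x_i=\sigma$. Define $r$ versions of $\hat S$ that share their weak marks. In version $u$, the $l$'th voter with a strong ballot, say $\sigma$, receives the mark $y_{\sigma,u+l}$. Given a typical $x$, each version has the law of $\hat S$.

In the average $\tilde S$ of the versions, every occurrence of a strong $\sigma$ receives the same weight $\bar y_\sigma=\frac1r\sum_uy_{\sigma,u}$. If all versions are positive and more than half exceed $1$, then $\tilde S>1/2$. So, for small $\eta_1$,
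$$\Pr[A^*,\,\tilde S\le0]\le r\eta_2,\qquad\Pr[A^*,\,\tilde S\le\tfrac12]\le r\eta_2+2(\eta_2+\eta_1+\delta)\le3\delta .$$

*Weak ballots.* Let $W=\mathbb E[\tilde S\mid x,y]$. For each $y$, it has the form $\theta+\sum_iw(x_i)$. Condition on $y$ and on a typical $x$, so that $\tilde S$ has variance at most $4R$.

Suppose that $W\le0$, and that $\tilde S>1/2$ with conditional probability at least $1/2$. Then the positive part of $\tilde S-W$ has mean at least $1/4$, and hence so does its negative part. By Cauchy–Schwarz, $\tilde S<W\le0$ with conditional probability at least $1/(64R)$. It follows that
$$\Pr[A^*,\,W\le0]\le2\Pr[A^*,\,\tilde S\le\tfrac12]+64R\,\Pr[A^*,\,\tilde S\le0]\le7\delta$$
for small $\eta_1$.

Adding the contributions of $B$ and of atypical $x$ bounds the expected error by $15\delta$. Fix the best $y$, and absorb $\theta$ by adding $\theta/n$ to $w$. □

*Proof of Proposition 4.3.* For $n\ge n_0$, combine Lemmas 4.4 and 4.5, with $\delta/15$ in place of $\delta$. For $n<n_0$, add up the $n$ cyclic shifts of an optimal additive function. The sum treats all voters alike and has error at most $n_0\eta$. □

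*Proof of Theorem 4.1.* Take $\eta\le\delta/m^2$ from Proposition 4.3 for the accuracy $\delta/m^2$. Take $K_0,\epsilon_0$ from Theorem 4.2 for $\eta$, and put $K=K_0$ and $\epsilon=\epsilon_0/(2K_0)$.

Fix alternatives $a\ne b$, and let $A$ and $B$ be the sets of districts in which they win. Suppose that $\mathrm{dist}(A,B)>\eta$, and consider the trade of Theorem 4.2. Merge the $P_r$ one at a time, and do the same with the $Q_r$. The two unions are the same profile. So, if $a$ wins every $P_r$ and $b$ wins every $Q_r$, one of these merges violates consistency. This gives $\epsilon_0\le2(K_0-1)\epsilon$, a contradiction.

Hence some additive $T_{ab}$ has error at most $\delta/m^2$. If the $\mu_i$ coincide, we may take it symmetric, by Proposition 4.3. We may assume that it never vanishes, and we spread its constant term equally over the voters. Choose one such function for each unordered pair, and put $T_{ba}=-T_{ab}$. By a union bound, with probability at least $1-\delta$ we have $T_{f(x)b}(x)>0$ for all $b\neq f(x)$. □

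### 4.3 Learning and Testing

Blais, O'Donnell and Wimmer [2] give an agnostic learning algorithm that works under any product distribution on $\Omega^n$. In time $(n|\Omega|)^{\mathrm{poly}(h/\alpha)}$, and with high probability, it finds a hypothesis whose error exceeds that of the best intersection of $h$ halfspaces by at most $\alpha$.

**Corollary 4.6.** *For all $m$ and $\delta>0$ there are $K$ and $\epsilon>0$ such that every rule that is $(K,\epsilon)$-consistent under an unknown product distribution can be learned to error $\delta$, with probability at least $2/3$, from random labeled districts in time $(n|\Omega|)^{\mathrm{poly}(m/\delta)}$. If the voters are identically distributed and running time is unrestricted, then $O(m^4\delta^{-2}(|\Omega|+\log m))$ examples suffice, whatever the number of voters.*

*Proof.* Apply Theorem 4.1 with accuracy $\delta/(2m^2)$. Each event $\{f=a\}$ is then within $\delta/(2m)$ of an intersection of $m-1$ halfspaces. Learn each of these events to error $\delta/m$, and output an alternative whose hypothesis accepts.

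In the identically distributed case, the comparison of each pair is a halfspace in the vector of ballot counts. These halfspaces have VC dimension at most $|\Omega|$. With the stated sample size, minimizing empirical error achieves error at most $\delta/m^2$ for all pairs simultaneously [12]. □

One can also check, before learning, whether a black box is close to a weighted vote.

**Corollary 4.7.** *Suppose we are given samples from an unknown product distribution and query access to a two-valued function. Its distance from the nearest halfspace can be estimated within $\delta$, with probability at least $2/3$, using a number of samples and nonadaptive queries that depends only on $\delta$. If the function is a halfspace, the estimate is always zero.*

*Proof.* Let $A$ and $B$ be the two level sets. Query the grid of Theorem 3.1 for $\delta/3$, output $\mathrm{dist}(\hat A,\hat B)$, and apply Markov's inequality. The restriction of a halfspace to a grid is a halfspace. □

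## 5 On the Limits of the Main Theorem

One might hope to replace pairwise comparisons by a single score for each alternative, at least for neutral rules. This is impossible, even if every voter may have a personal scoring function.

**Proposition 5.1.** *Let a ballot consist of a name and a ranking of five alternatives, and let $D$ be uniform with $n=2$. There is a rule that is neutral and consistent on profiles with distinct names, yet, conditioned on distinct names, disagrees with probability at least $120^{-2}$ with every rule that elects the unique maximizer of a sum $\sum_is^i(x_i,a)$.*

With sufficiently many names, repetitions are rare, so this rule is $(K,\epsilon)$-consistent for any prescribed $K$ and $\epsilon>0$.

*Proof.* Order the names by seniority. The most senior voter nominates its top two alternatives. The choice between them is made by the most senior voter whose top two form a different set. This *decider* chooses by position: positions $1$ and $2$ beat all lower ones, $3$ beats $4$, $4$ beats $5$, and $5$ beats $3$. If there is no decider, the most senior voter's favorite wins. The rule is neutral.

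Suppose that $a$ wins in $P$ and in $Q$, and that the most senior voter is in $P$ and nominates $\{a,b\}$. If the decider of $P+Q$ is in $P$, or does not exist, then $a$ wins as it does in $P$. If the decider is in $Q$, there are two cases. If $Q$ also nominates $\{a,b\}$, it is the decider of $Q$, who chooses $a$. Otherwise it is the most senior voter of $Q$, who has $a$ but not $b$ in the top two, and again chooses $a$. So the rule is consistent.

Fix two names, and suppose that some scores reproduce the rule on all $120^2$ pairs of rankings. Summing over relabelings of the alternatives, we may assume that scores depend only on positions. Let $\alpha$ and $\alpha'$ be the score vectors of the senior and junior voter. The senior voter may nominate the junior's third and fourth choices in either order. Adding the two resulting inequalities gives $\alpha'_3>\alpha'_4$. Likewise $\alpha'_4>\alpha'_5>\alpha'_3$, a contradiction. □

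Next, we rule out a polynomial dependence on the number of alternatives.

**Proposition 5.2.** *For every prime $p$ there is a rule with $p+1$ alternatives, and a distribution $\mu^n$, such that the rule is $(K,e^{-p})$-consistent for all $K$, yet disagrees with every pairwise scoring rule with probability at least $1/13$.*

*Proof.* Let $n$ be large and not divisible by $p$. A ballot is a veto with probability $1/n$, and otherwise a uniform element of $\mathbb Z_p$. If any veto is cast, a default alternative wins. Otherwise the winner is the mean of the ballots in $\mathbb Z_p$, or $0$ if $p$ divides their number.

A violation of consistency requires at least $p$ districts and no veto. This has probability at most $e^{-p}$.

Resampling a random voter of a district changes the winner with probability at least $(1-1/n)^{n+1}(1-1/p)\ge1/6$. By Lemma 2.2, it changes the outcome of a pairwise scoring rule with probability at most $(p+1)^2/\sqrt n$. The two rules therefore disagree with probability at least $\frac12\big(\frac16-(p+1)^2/\sqrt n\big)$. □

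**Remark 5.3.** Independent, identically distributed voters cannot be replaced by exchangeable ones. Let $\Omega=\{0,1\}$ and $n>K$, and let a district contain $0$, $1$ or $n$ ones, each with probability $1/3$. Elect $a$ if $n$ divides the number of ones, and $b$ otherwise. This rule is $(K,0)$-consistent. However, every function $\sum_iw(x_i)$ is monotone in the number of ones, and so errs with probability at least $1/3$.

## 6 Discussion

For independent voters, a designer need not commit to a formula, or to any symmetry, in order to be learnable. It is enough that the designer's decisions usually survive the merging of districts. This hypothesis can be checked by sampling, with a number of questions that is independent of the size of the districts and of the ballot format.

**Criticisms of our approach.** The constants produced by our proofs are far too large for practical use, and Proposition 5.2 accounts for only one exponential. In the special cases covered by [11], the tests given there are much more efficient than Corollary 4.7. In addition, the learning result for scoring rules in [20] holds under every distribution, whereas ours needs a product distribution. We have exchanged a strong assumption about the rule for an assumption about the voters.

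**Future work.** Two questions stand out. The first is the true relation between $\epsilon$, $K$ and $\delta$ for two alternatives, and in particular how large the trades in Theorem 4.2 must be for a yes–no rule. The second concerns the profiles on which our pairwise scoring rule names no winner. We do not know whether an almost consistent rule is always close to a rule that is exactly consistent and decides every election.

## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67(2):212–243, 2003.

[2] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80:273–294, 2010.

[3] X. Chen and S. Patel. Distribution-free testing for halfspaces (almost) requires PAC learning. In *Proceedings of SODA*, 2022.

[4] A. De, E. Mossel, and J. Neeman. Robust testing of low dimensional functions. In *Proceedings of STOC*, 2021.

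[5] C. C. Elgot. Truth functions realizable by single threshold organs. In *Switching Circuit Theory and Logical Design*, pages 225–245, 1961.

[6] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.

[7] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:290–308, 1968.

[8] Y. Filmus. Classification aggregation: a quantitative impossibility theorem. arXiv:2605.17136, 2026.

[9] B. Flanigan, D. Halpern, and A. Psomas. Smoothed analysis of social choice, revisited. arXiv:2206.14684, 2022.

[10] G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics*, 29(3):412–426, 2002.

[11] K. Matulef, R. O'Donnell, R. Rubinfeld, and R. A. Servedio. Testing halfspaces. *SIAM Journal on Computing*, 39(5):2004–2047, 2010.

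[12] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2nd edition, 2018.

[13] E. Mossel. A quantitative Arrow theorem. *Probability Theory and Related Fields*, 154:49–88, 2012.

[14] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171(1):295–341, 2010.

[15] E. Mossel and M. Z. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica*, 35:317–387, 2015.

[16] R. B. Myerson. Axiomatic derivation of scoring rules without the ordering assumption. *Social Choice and Welfare*, 12:59–74, 1995.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[19] M. Pivato. Variable-population voting rules. *Journal of Mathematical Economics*, 49(3):210–221, 2013.

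[20] A. D. Procaccia, A. Zohar, Y. Peleg, and J. S. Rosenschein. The learnability of voting rules. *Artificial Intelligence*, 173:1133–1149, 2009.

[21] J. H. Smith. Aggregation of preferences with variable electorate. *Econometrica*, 41(6):1027–1041, 1973.

[22] A. Taylor and W. Zwicker. A characterization of weighted voting. *Proceedings of the American Mathematical Society*, 115(4):1089–1094, 1992.

[23] A. Taylor and W. Zwicker. Simple games and magic squares. *Journal of Combinatorial Theory, Series A*, 71(1):67–88, 1995.

[24] L. Xia. The smoothed satisfaction of voting axioms. arXiv:2106.01947, 2021.

[25] L. Xia and V. Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. In *Proceedings of ACM-EC*, pages 109–118, 2008.

[26] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28(4):824–838, 1975.
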